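# The Compression Fidelity Threshold of CHOCO-SGD on Time-Varying Topologies

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Li and Xu proved that CHOCO-SGD converges on non-strongly convex objectives when the compression fidelity $\omega$ exceeds a threshold. They also observed that it diverges on a time-varying topology, even at $\omega=0.9$, because neighbors miss messages. Keeping one estimator per link removes this inconsistency, but an estimator grows stale while its link is down. We determine the order of the fidelity that the repaired algorithm needs. For $n$ nodes and consensus step size $\gamma\le 1/2$, the largest loss $1-\omega$ that is safe for all compressors and all jointly connected schedules is of order $\min\{1,1/(\gamma n^2)\}$. Below this order, the algorithm attains the rate $O(1/\sqrt{nT})$, however long individual links stay down. Above it, one explicit compressor drives the training loss to infinity. Thus, at a fixed fidelity, the safe consensus step size falls from $\Theta(1)$ on fixed graphs to $\Theta(1/n^2)$ on time-varying ones. The proof rests on a new inequality, with the optimal constant, for the distances that nodes travel under pairwise exchanges. For randomized gossip and related compressors, we prove a threshold independent of $n$ when outages are bounded and each link keeps its weight.

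**KEYWORDS**

Distributed stochastic optimization; compression fidelity; time-varying topology; non-strongly convex objective function

## 1 Introduction

In decentralized learning, each node trains on its own data and exchanges parameters with its current neighbors. In wireless and mobile networks, bandwidth is scarce and the neighbors change. Formally, $n\ge2$ nodes seek

$$\mathbf x^*\in\arg\min_{\mathbf x\in\mathbb R^d}\Big[f(\mathbf x)=\frac1n\sum_{i=1}^n f_i(\mathbf x)\Big],\qquad f_i(\mathbf x)=\mathbb E_\zeta F_i(\mathbf x,\zeta).\tag{1}$$

In CHOCO-SGD [2], the neighbors of a node hold an estimator of its parameter. The node transmits only a compressed correction to that estimator. Li and Xu [1] gave a fidelity condition under which this algorithm matches the rate of uncompressed decentralized SGD (DSGD) on a fixed graph. Their last experiment alternates between two graphs, and the algorithm diverges. They attribute this to the corrections that a neighbor misses while it is disconnected.

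There is an evident repair: give each link its own estimators, and update them only when the link is active. No correction is then missed. However, a returning link must encode all the motion that occurred during its outage, and the compression error scales with that motion. *What fidelity does the repaired algorithm need? Does any fidelity below one suffice when outages can be arbitrarily long?* Our contributions are as follows:

- We prove that the squared displacements of the nodes, over arbitrary disjoint time intervals, sum to at most $4(n-1)$ times a natural exchange cost. The constant is optimal (Lemma 4.1).
- We deduce a fidelity condition for the DSGD rate that involves neither outage lengths nor a spectral gap (Theorem 4.1).
- We show that this condition has the right order in both the network size and the consensus step size (Theorem 4.2).
- We obtain a size-independent condition for compressors with $\mathbb EQ(\mathbf x)=\omega\mathbf x$ (Theorem 4.3). With maximum-degree weights and bounded outages, $\omega=0.9$ is enough on every network.

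**Notations.** Bold lowercase letters denote vectors, and $\mathbf 1$ is the all-ones vector. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. The imaginary unit is $\mathrm i$. The constant $C$ may change from line to line, but never depends on the horizon $T$ or the learning rate $\alpha$.

## 2 Related Work

**Consensus algorithms.** Chazelle's $s$-energy sums powers of the distances between interacting agents in a time-varying averaging system [3,4]. Kirchheim, Kopecká and Müller [5] bound the net displacement of a product of projections by the energy it dissipates, with a constant depending on the number and dimensions of the subspaces. Lemma 4.1 is in the latter spirit. It has a constant linear in $n$, allows different time intervals at different nodes, and allows flows in the wrong direction, which compression errors produce.

**Distributed optimization.** Without compression, decentralized gradient methods converge on time-varying graphs under joint connectivity [6,7].

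**Parameter compression.** On a fixed graph, a consensus step size lets CHOCO-SGD use any fidelity [2]. Zhang, You and Xie [8, Theorem 1] proved that its consensus iteration converges whenever the largest eigenvalue of the scaled Laplacian is below $\omega/(2-\omega)$. This condition does not involve $n$. The recent method CED-EF [9] improves the transient time, again on a fixed graph. For time-varying graphs, Chen, Hashemi and Vikalo [10] designed a method specific to sparsification.

Per-link encoders are not new. Li and Xie [11] used them for consensus with scaled uniform quantizers. We know of no earlier fidelity threshold for general contractive compressors that is uniform over link outages. Table 1 compares the results, with $\gamma$ as in Assumption 4.1.

**Table 1:** Convergence conditions for difference compression

| Literature | Graph | Compressor | Condition |
|---|---|---|---|
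| [1] | Fixed | Any contractive | $1-\omega\lesssim(\text{spectral gap})^2/n^3$ |
| [8] (consensus) | Fixed | Any contractive | $\gamma\le\omega/4$ |
| Theorems 4.1, 4.2 | Time-varying | Any contractive | $1-\omega\lesssim\min\{1,1/(\gamma n^2)\}$, sharp in order |
| Theorem 4.3 | Time-varying, bounded outages, fixed link weights | $\mathbb EQ(\mathbf x)=\omega\mathbf x$ | $\gamma\le\omega/50$ |

## 3 CHOCO-SGD Algorithm with Per-Link Estimators

The topology is given by a deterministic schedule of weights $a_{ij}(t)=a_{ji}(t)\ge0$ for $i\ne j$. Link $\{i,j\}$ is *active* in round $t$ if $a_{ij}(t)>0$. Any consensus step size is absorbed into these weights.

**Assumption 3.1.** The compression operator satisfies $\mathbb E\|Q(\mathbf x)-\mathbf x\|^2\le(1-\omega)\|\mathbf x\|^2$ for all $\mathbf x$, where $0<\omega\le1$. Each call uses independent randomness.

**Example 3.1.** Randomized gossip returns $\mathbf x$ with probability $\omega$, and $\mathbf 0$ otherwise. Top-$k$ and random-$k$ sparsification have $\omega=k/d$. Randomized gossip and random-$k$ also satisfy $\mathbb EQ(\mathbf x)=\omega\mathbf x$.

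Both ends of link $\{i,j\}$ store an estimator $\hat{\mathbf x}_{ij}$ of $\mathbf x_i$ and an estimator $\hat{\mathbf x}_{ji}$ of $\mathbf x_j$.

**Algorithm 1:** CHOCO-SGD with per-link estimators

**Input:** $\mathbf x_i(1)=\hat{\mathbf x}_{ij}(1)=\mathbf 0$ and a learning rate $\alpha$. In round $t$, each node $i$ proceeds as follows.

1. On each active link $\{i,j\}$, send $\mathbf q_{ij}=Q(\mathbf x_i(t)-\hat{\mathbf x}_{ij}(t))$. Both ends set $\hat{\mathbf x}_{ij}(t+1)=\hat{\mathbf x}_{ij}(t)+\mathbf q_{ij}$.
2. Leave the estimators of inactive links unchanged.
3. Update
$$\mathbf x_i(t+1)=\mathbf x_i(t)+\sum_{j\ne i}a_{ij}(t)\big(\hat{\mathbf x}_{ji}(t+1)-\hat{\mathbf x}_{ij}(t+1)\big)-\alpha\nabla F_i(\mathbf x_i(t),\zeta_{i,t}).\tag{2}$$

On a fixed graph with deterministic $Q$, this is exactly the algorithm analyzed in [1]. On every schedule, the communication step preserves the average $\bar{\mathbf x}(t)=\frac1n\sum_i\mathbf x_i(t)$.

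## 4 Convergence Analysis for Time-Varying Topologies

**Assumption 4.1.** There is $\gamma<1$ such that $\sum_{j\ne i}a_{ij}(t)\le\gamma$ for all $i$ and $t$.

We call $\gamma$ the consensus step size. Let $\bar a\le\gamma$ bound the individual weights. Let $\nu\le n-1$ bound the number of distinct neighbors that a node ever has.

**Assumption 4.2.** There are an integer $B\ge1$ and $\rho>0$ such that, for all $t$ and all $v\in\mathbb R^n$ with zero sum,
$$\sum_{s=t}^{t+B-1}\sum_{i<j}a_{ij}(s)(v_i-v_j)^2\ge\rho\|v\|^2 .$$

**Remark 4.1.** This holds if the positive weights are bounded below and the links used in any $B$ consecutive rounds form a connected graph. An individual link may stay down arbitrarily long.

**Assumption 4.3.** Each $f_i$ is convex and $L$-smooth, and $f$ has a minimizer $\mathbf x^*$.

**Assumption 4.4.** Samples are independent across nodes and rounds, and independent of the compression. The stochastic gradients are unbiased, with second moment at most $M^2$ and variance at most $\sigma^2$.

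The main difficulty is to bound the motion of a node between two uses of a link. Applying Cauchy–Schwarz to its individual steps loses a factor equal to the length of the outage. The following lemma avoids this loss.

**Lemma 4.1.** *Let $\mathbf x_1(s),\dots,\mathbf x_n(s)$ be continuous piecewise linear paths in $\mathbb R^d$, on a compact interval. Suppose that $\dot{\mathbf x}_i=-\sum_{j\ne i}\boldsymbol\phi_{ij}$ for piecewise constant flows $\boldsymbol\phi_{ij}=-\boldsymbol\phi_{ji}$. For each $i$, let $\mathcal I_i$ be any finite family of intervals with disjoint interiors. Then*

$$\sum_{i=1}^n\sum_{[s,s']\in\mathcal I_i}\|\mathbf x_i(s')-\mathbf x_i(s)\|^2\le4(n-1)\int\sum_{i<j}\|\boldsymbol\phi_{ij}\|\,\|\mathbf x_i-\mathbf x_j\|\,ds.\tag{3}$$

*The constant $4(n-1)$ is optimal for every $n\ge2$.*

We call the integral in (3) the *cost* of the paths. The lemma is proved in Appendix A.

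### 4.1 A Sufficient Fidelity

**Theorem 4.1.** *Let Assumptions 3.1 and 4.1–4.4 hold, and suppose that*

$$\omega>1-\frac1{(1+K)^2},\qquad K=\frac{4\sqrt{\bar a\,\nu\,(n-1)}}{1-\gamma}.\tag{4}$$

*For $\alpha=\sqrt{n/T}$ and all sufficiently large $T$, Algorithm 1 satisfies*

$$\frac1T\sum_{t=1}^T\big(\mathbb Ef(\bar{\mathbf x}(t))-f(\mathbf x^*)\big)\le\frac{\|\mathbf x^*\|^2+2\sigma^2}{\sqrt{nT}}+\frac{C}{T^{3/4}}.\tag{5}$$

*The constant $C$ and the required size of $T$ depend on the schedule only through $\gamma,\bar a,\nu,B,\rho$.*

The leading term is the one obtained in [1] for a fixed graph. The connectivity parameters $B$ and $\rho$ do not enter the fidelity condition.

**Proof.** Let $U(t)$ have columns $U_i(t)=\mathbf x_i(t)-\bar{\mathbf x}(t)$. Let $G(t)$ have as columns the stochastic gradients minus their average, so $\mathbb E\|G(t)\|^2\le nM^2$. Let $u(t)$ have as columns the communication terms in (2). Then
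$$U(t+1)=U(t)+u(t)-\alpha G(t).$$

On a link active in round $t$, define
$$\mathbf d_{ij}=\mathbf x_i(t)-\hat{\mathbf x}_{ij}(t),\qquad \mathbf e_{ij}=\mathbf x_i(t)-\hat{\mathbf x}_{ij}(t+1),$$
$$\boldsymbol\delta_{ij}=\mathbf x_i(t)-\mathbf x_j(t),\qquad\boldsymbol\varepsilon_{ij}=\mathbf e_{ij}-\mathbf e_{ji},\qquad\mathbf y_{ij}=\boldsymbol\delta_{ij}-\boldsymbol\varepsilon_{ij}.$$
Thus $\mathbf d$ is the compressor input, $\mathbf e$ is its error, and $u_i=-\sum_ja_{ij}\mathbf y_{ij}$. We use two norms:
$$\|\mathbf y\|_a^2=\sum_{t\le T}\sum_{i<j}a_{ij}(t)\,\mathbb E\|\mathbf y_{ij}(t)\|^2,\qquad |\mathbf e|^2=\sum_{t\le T}\ \sum_{(i,j):\,a_{ij}(t)>0}\mathbb E\|\mathbf e_{ij}(t)\|^2 .$$
All second moments are finite, by induction on $t$. The definitions and Assumption 3.1 give
$$\|\boldsymbol\varepsilon\|_a\le\sqrt{2\bar a}\,|\mathbf e|,\qquad|\mathbf e|\le\sqrt{1-\omega}\,|\mathbf d|.\tag{6}$$
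Finally, put
$$S=\sum_{t\le T+1}\mathbb E\|U(t)\|^2,\qquad\Gamma=\alpha\sqrt{TS}+\alpha^2T.$$

*Step 1: Energy balance.* By Cauchy–Schwarz and Assumption 4.1,
$$\|u\|^2\le2\gamma\sum_{i<j}a_{ij}\|\mathbf y_{ij}\|^2.\tag{7}$$
Consequently,
$$\|U+u\|^2-\|U\|^2\le\sum_{i<j}a_{ij}\big(2\gamma\|\mathbf y_{ij}\|^2-2\langle\boldsymbol\delta_{ij},\mathbf y_{ij}\rangle\big).\tag{8}$$
The gradient step adds at most $2\alpha\|U(t+1)\|\|G(t)\|$ to the squared norm. Sum over $t$, using $U(1)=0$ and $\boldsymbol\delta=\mathbf y+\boldsymbol\varepsilon$. This gives $(1-\gamma)\|\mathbf y\|_a^2\le\|\boldsymbol\varepsilon\|_a\|\mathbf y\|_a+C\Gamma$. Hence
$$\max\{\|\mathbf y\|_a,\|\boldsymbol\varepsilon\|_a\}\le Y:=\frac{\sqrt{2\bar a}}{1-\gamma}|\mathbf e|+C\sqrt\Gamma.\tag{9}$$

*Step 2: Cost of the trajectory.* Join $U(t)$ to $U(t)+u(t)$, and then to $U(t+1)$, by straight segments of unit duration.

On the first segment, use the flows $a_{ij}\mathbf y_{ij}$. At parameter $s\in[0,1]$, the difference across an active link is $\boldsymbol\varepsilon_{ij}+(\mathbf y-s\mathcal L\mathbf y)_{ij}$, where $(\mathcal L\mathbf y)_{ij}=u_j-u_i$. In the inner product weighted by $a_{ij}(t)$, the operator $\mathcal L$ is self-adjoint with quadratic form $\|u\|^2$. By (7), its spectrum lies in $[0,2]$, so $\mathbf I-s\mathcal L$ has norm at most one. The first segments therefore have total expected cost at most
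$$\|\mathbf y\|_a\big(\|\mathbf y\|_a+\|\boldsymbol\varepsilon\|_a\big)\le2Y^2.$$

On the second segment, use the flows $\alpha(G_i-G_j)/n$ between all pairs. Vectors with zero sum satisfy $\sum_{i<j}\|\mathbf v_i-\mathbf v_j\|^2=n\sum_i\|\mathbf v_i\|^2$. So this segment costs at most $\alpha\|G\|(\|U(t+1)\|+\alpha\|G\|)$. The whole trajectory thus has expected cost at most $2Y^2+C\Gamma$.

*Step 3: Stale estimators.* For a link active in round $t$, let $t^-$ be its previous active round. If there is none, set $t^-=1$ and read $\mathbf e_{ij}(t^-)$ as zero. Then
$$\mathbf d_{ij}(t)=\mathbf e_{ij}(t^-)+\big(U_i(t)-U_i(t^-)\big)+\big(\bar{\mathbf x}(t)-\bar{\mathbf x}(t^-)\big).$$
Let $P$ be the sum of $\mathbb E\|\bar{\mathbf x}(t)-\bar{\mathbf x}(t^-)\|^2$ over all messages up to round $T$.

Number the neighbors of each node by $1,\dots,\nu$. For each number, apply Lemma 4.1 with $\mathcal I_i$ consisting of the intervals $[t^-,t]$ of the corresponding link of $i$. Summing these $\nu$ inequalities, we obtain
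$$|\mathbf d|\le|\mathbf e|+\sqrt{4\nu(n-1)(2Y^2+C\Gamma)}+\sqrt P\le(1+K)|\mathbf e|+C\sqrt\Gamma+\sqrt P.$$
Condition (4) says that $\sqrt{1-\omega}\,(1+K)<1$. With (6) and (9), it follows that
$$|\mathbf e|^2+\|\mathbf y\|_a^2+\|\boldsymbol\delta\|_a^2\le C(\Gamma+P).\tag{10}$$

*Step 4: Consensus error.* For $t>B$, Assumption 4.2 gives
$$\rho\|U(t)\|^2\le\sum_{s=t-B}^{t-1}\Big(2\sum_{i<j}a_{ij}(s)\|\boldsymbol\delta_{ij}(s)\|^2+4\gamma\|U(t)-U(s)\|^2\Big).$$
For $t\le B$, write $U(t)=U(t)-U(1)$. Each of these differences of $U$ is a sum of at most $B$ increments $u-\alpha G$. Thus (7) and (10) imply $S\le C(\Gamma+P)$. Young's inequality absorbs the term $\alpha\sqrt{TS}$, leaving
$$S\le C(\alpha^2T+P).\tag{11}$$

*Step 5: Motion of the average.* For $\alpha\le1/(8L)$, Li and Xu [1, Eq. (18)] prove
$$\alpha\big(\mathbb Ef(\bar{\mathbf x}(t))-f(\mathbf x^*)\big)\le\mathbb E\|\bar{\mathbf x}(t)-\mathbf x^*\|^2-\mathbb E\|\bar{\mathbf x}(t+1)-\mathbf x^*\|^2+\frac{2\sigma^2\alpha^2}n+\frac{3\alpha L}{2n}\mathbb E\|U(t)\|^2.\tag{12}$$
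Their derivation uses only Assumptions 4.3–4.4 and the fact that $\bar{\mathbf x}$ moves by $-\alpha$ times the average stochastic gradient. It therefore applies here. Set
$$\Lambda=\|\mathbf x^*\|^2+2\sigma^2+\frac{3\alpha LS}{2n}.$$
Since $\alpha^2T=n$, summing (12) gives
$$\max_{t\le T}\mathbb E\|\bar{\mathbf x}(t)-\mathbf x^*\|^2\le\Lambda,\qquad\alpha\sum_{t\le T}\big(\mathbb Ef(\bar{\mathbf x}(t))-f(\mathbf x^*)\big)\le\Lambda.\tag{13}$$
Let $\mathbf g(t)=\frac1n\sum_i\nabla f_i(\mathbf x_i(t))$. Smoothness gives $\|\mathbf g\|^2\le4L(f(\bar{\mathbf x})-f(\mathbf x^*))+2L^2\|U\|^2/n$. Hence $\sum_{t\le T}\mathbb E\|\mathbf g(t)\|^2\le C\Lambda/\alpha$.

Fix an ordered pair $(i,j)$. At most $T^{1/4}$ of its intervals $[t^-,t]$ are longer than $T^{3/4}$, and each contributes at most $4\Lambda$ to $P$. On the other intervals, split the displacement into sampling noise, which has orthogonal increments, and drift. Together they contribute at most
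$$\frac{2\alpha^2\sigma^2T}{n}+2\alpha^2T^{3/4}\sum_{t\le T}\mathbb E\|\mathbf g(t)\|^2\le CT^{1/4}\Lambda.$$
Thus $P\le CT^{1/4}\Lambda$, and (11) becomes $S\le CT^{1/4}+CT^{-1/4}S$. For large $T$, we conclude that $S\le CT^{1/4}$. Substituting this into (13) proves (5). ∎

### 4.2 Necessity of the Fidelity Order

**Theorem 4.2.** *Let $n$ be even, $\gamma\le1/2$ and $\gamma n^2\ge10^4$. Put $\eta=20/(n\sqrt\gamma)$. On $\mathbb R^4=\mathbb C\times\mathbb R^2$, let every node use*

$$Q(z,\tau,w)=\big((1+\mathrm i\eta\operatorname{sgn}\tau)z,\ \tau,\ w\big),\tag{14}$$

*which satisfies Assumption 3.1 with $\omega=1-400/(\gamma n^2)$. There are objectives with exact gradients and an eventually periodic schedule, satisfying Assumptions 4.1–4.4, such that*
$$f(\bar{\mathbf x}(t))-f(\mathbf x^*)\ge\frac{\alpha t}4-C$$
*for all $t$ and all sufficiently small $\alpha>0$. The objectives and the schedule do not depend on $\alpha$.*

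In the construction, two groups of nodes travel around a circle in opposite directions, losing very little energy. Each returning link has an estimator left over from the far side of the circle. The resulting compression error more than replaces the lost energy.

**Proof.** Write $n=2m$, and set
$$\theta=\pi/m,\qquad\beta=e^{2\mathrm i\theta},\qquad h=\lfloor\gamma^{-1/2}\rfloor,\qquad\varphi=(h+1)\theta.$$
The hypotheses give
$$\frac{3\theta}{\sqrt\gamma}\le\eta\le\frac15,\qquad h\ge\frac1{2\sqrt\gamma},\qquad\varphi\le\frac{2\theta}{\sqrt\gamma}<0.13.$$
Therefore $\sin(h\theta)\ge0.49\,\theta/\sqrt\gamma$ and $\eta\cos\varphi-\sin\varphi\ge0.97\,\theta/\sqrt\gamma$. It follows that
$$b:=\cos\theta+2\gamma\sin(h\theta)(\eta\cos\varphi-\sin\varphi)\ge1+\theta^2/3.\tag{15}$$

*Step 1: The instance.* Label the nodes $(j,+)$ and $(j,-)$ for $j\in\mathbb Z_m$. A round with *shift* $s\in\mathbb Z_m$ matches each $(j,+)$ with $(j+s,-)$, using weight $\gamma$.

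Fix a large integer $N$. The schedule begins with $N^2$ idle rounds, in which no link is active. Stage $k=1,2,\dots$ then consists of:

- one idle round;
- one *kick* round with shift $k+h$;
- $N$ *settling* rounds with shift $k$.

Assumptions 4.1 and 4.2 hold, since all links of the complete bipartite graph recur periodically.

Let $\psi(0)=0$ and $\psi'(x)=\min\{1,\max\{0,x\}\}$. Define
$$f_{j,\pm}(z,\tau,w)=-\operatorname{Re}(\beta^{-j}z)\mp\tau+\psi\big(\sqrt{1+|z|^2}+w-2\big)+\tfrac12\psi(-w).$$
These functions are convex, smooth and Lipschitz. Their linear terms cancel in the average, so $f$ attains its minimum $0$ at the origin. We take $\alpha\le N^{-2}$.

*Step 2: Reduction by symmetry.* By induction, nodes $(j,+)$ and $(j,-)$ have states
$$(R\beta^j,\tau,w)\quad\text{and}\quad(\overline R\beta^j,-\tau,w),$$
where $R,\tau,w$ do not depend on $j$. Their estimators on links of shift $s$ have the same form, with first coordinates $\hat R_s\beta^j$ and $\overline{\hat R_s}\beta^j$. Indeed, the two groups feed opposite $\tau$-coordinates to (14), so they apply conjugate multipliers.

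A round with shift $s$ first updates $\hat R_s$ and then performs
$$R\leftarrow R-2\gamma\,\mathrm ie^{\mathrm is\theta}\operatorname{Im}\big(e^{-\mathrm is\theta}\hat R_s\big)+(\text{a gradient term of modulus}\le2\alpha).\tag{16}$$
After the initial idle rounds, $R=\tau=\alpha N^2$ and $w=0$.

The coordinate $\tau$ is transmitted exactly. The quantity $\tau/\alpha-1/(2\gamma)$ increases by $1$ in an idle round and is multiplied by $1-2\gamma$ in an active round. For large $N$, it therefore lies in $[1,N^2+1]$ at every kick. It is below $1$ at every last settling round.

A link used in a kick either is new or was last used in such a settling round. So the $+$ nodes feed a positive $\tau$-coordinate to $Q$, and every kick performs
$$\hat R_s\leftarrow R+\mathrm i\eta(R-\hat R_s).\tag{17}$$

*Step 3: Exponential growth.* Let $R_k$ and $E_k$ be the values of $R$ and $\hat R_k$ at the end of stage $k$. Set $R_0=\alpha N^2$, and $E_k=0$ for $k\le0$. Put $r_k=\operatorname{Re}(e^{-\mathrm ik\theta}R_k)$. We claim that, for large $N$ and all $k\ge1$,
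$$r_k\ge(1+\theta^2/4)\,r_{k-1},\qquad|R_k-r_ke^{\mathrm ik\theta}|+|E_k-r_ke^{\mathrm ik\theta}|\le r_k/N.\tag{18}$$

Assume this for all earlier stages, and write $r=r_{k-1}\ge\alpha N^2$. The implied constants below depend only on $n$ and $\gamma$. At the kick, $s=k+h$ and
$$e^{-\mathrm is\theta}R=re^{-\mathrm i\varphi}+O(r/N),\qquad e^{-\mathrm is\theta}\hat R_s=e^{-\mathrm is\theta}E_{s-m}=-r'+O(r/N),$$
for some $0\le r'\le r$. The minus sign comes from $m\theta=\pi$. After (17),
$$\operatorname{Im}(e^{-\mathrm is\theta}\hat R_s)=r(\eta\cos\varphi-\sin\varphi)+\eta r'+O(r/N).$$
By (16), the kick then produces
$$\operatorname{Re}(e^{-\mathrm ik\theta}R)=br+2\gamma\eta\sin(h\theta)\,r'+O(r/N).$$
The settling rounds change this real part only through gradients, by at most $2N\alpha\le2r/N$. With (15), this proves the first inequality in (18).

During settling, let $p=\operatorname{Im}(e^{-\mathrm ik\theta}R)$ and $D=R-\hat R_k$, measured between rounds. The compression error is at most $\eta|D|$, so one round gives
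$$|p_{\rm new}|\le(1-2\gamma)|p|+2\gamma\eta|D|+2\alpha,$$
$$|D_{\rm new}|\le2\gamma|p|+(1+2\gamma)\eta|D|+2\alpha.$$
Hence $V=2|p|+|D|$ satisfies $V_{\rm new}\le qV+6\alpha$, where $q=\max\{1-\gamma,4/5\}$.

At the start of settling, $V=O(r)$, because $\hat R_k$ is zero or was last set in the kick of stage $k-h$. At the end, $V=O(q^N+N^{-2})\,r\le r/N$ for large $N$. Since $V$ bounds the left side of the second inequality in (18), the induction is complete.

*Step 4: The loss.* The estimates above also give $|R|\ge r_{k-1}/2$ throughout stage $k$. Thus $|R|/\alpha$ grows exponentially in $t$, whereas $|w|\le\alpha t$. It follows that $|R|+w\ge3$ for $t\ge C\log(1/\alpha)$.

From then on, every local derivative in $w$ is at least $1/2$. Therefore $w(t)\le C-\alpha t/2$, and
$$f(\bar{\mathbf x}(t))\ge\tfrac12\psi(-w(t))\ge\alpha t/4-C.\qquad∎$$

Let $\omega^*(n,\gamma)$ be the infimum of the fidelities for which (5) holds, for large $T$, for every compressor, schedule and objective satisfying our assumptions. For $\gamma\le1/2$ we have $K\le8n\sqrt\gamma$. The two theorems therefore give the answer to our question.

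**Corollary 4.1.** *For even $n$ and $\gamma\le1/2$, with absolute implied constants,*
$$1-\omega^*(n,\gamma)=\Theta\Big(\min\Big\{1,\frac1{\gamma n^2}\Big\}\Big).$$
*For each fixed $\omega\in(0,1)$, the supremum of the consensus step sizes that are safe in this sense is $\Theta(1/n^2)$.*

### 4.3 Compressors with Linear Mean

In Theorem 4.2, the errors of many messages reinforce one another. The next result shows that the dependence on $n$ can disappear when each message is a common multiple of its input plus independent noise.

**Theorem 4.3.** *Let Assumptions 3.1 and 4.1–4.4 hold, and suppose that $\mathbb EQ(\mathbf x)=\omega\mathbf x$. Suppose also that $a_{ij}(t)\in\{0,a_{ij}\}$, and that every link with $a_{ij}>0$ is active at least once in any $B$ consecutive rounds. If*

$$2\sqrt{\frac{\bar a(1-\omega)}{(1-\gamma)\omega}}+\sqrt{\frac{1-\omega}{2-\omega}}<1,\tag{19}$$

*then (5) holds with $C/T$ in place of $C/T^{3/4}$.*

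Condition (19) involves neither $n$ nor $B$. It holds for every $\omega$ when $\gamma\le\omega/50$, because $2/7+1/\sqrt2<1$. The proof uses the standard decomposition of a random channel into its mean and an uncorrelated noise [12].

**Proof.** We keep the notation of Theorem 4.1. Write $Q(\mathbf d_{ij})=\omega\mathbf d_{ij}+\boldsymbol\xi_{ij}$. Let $D^2$ be the largest value of $\mathbb E\|\mathbf d_{ij}(t)\|^2$ over all messages up to round $T$. The noises $\boldsymbol\xi$ are orthogonal in $L^2$, with second moments at most $\omega(1-\omega)D^2$.

On an active link,
$$\mathbf y=(1-\omega)\mathbf y^-+\omega\boldsymbol\delta+\mathbf w,\qquad\mathbf w=\boldsymbol\xi_{ij}-\boldsymbol\xi_{ji},\tag{20}$$
where $\mathbf y^-$ is the stored difference of the two estimators. Thus $U$ and the stored differences form a linear system with deterministic scalar coefficients. Its inputs are $\mathbf w$ and $-\alpha G$. Split $U=U^{w}+U^{G}$ accordingly.

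Consider the energy
$$V=\|U\|^2+\frac{1-\omega}\omega\sum_{i<j}a_{ij}\|\mathbf y^-_{ij}\|^2.$$
Eliminate $\boldsymbol\delta$ from (8) using (20), and apply $2\langle\mathbf y^-,\mathbf y\rangle\le\|\mathbf y^-\|^2+\|\mathbf y\|^2$. With no gradient input, this gives
$$V_{\rm new}-V\le\sum_{\rm active}a_{ij}\Big(\frac2\omega\langle\mathbf w,\mathbf y\rangle-2(1-\gamma)\|\mathbf y\|^2\Big)\le\frac{\bar a}{2(1-\gamma)\omega^2}\sum_{\rm active}\|\mathbf w\|^2.\tag{21}$$

First suppose that both inputs vanish and that $V$ stays constant for $2B$ rounds. Then $\mathbf y=0$ at every activation, so $U$ is constant. Every link is used at least twice, and (20) gives $\boldsymbol\delta=0$ at its second use. Connectivity then forces $V=0$.

There are finitely many activation patterns of length $2B$. By compactness, the unforced system therefore contracts $V$ by a fixed factor every $2B$ rounds. Minkowski's inequality now gives $\|U^G(t)\|_{L^2}\le C\alpha$.

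Next, $U_i^w(t)=\sum_\ell c_\ell\mathbf w_\ell$, where $\ell$ ranges over earlier link activations and the $c_\ell$ are deterministic. Apply (21) to the scalar input $w_\ell=c_\ell$, starting from zero. This yields $\sum_\ell c_\ell^2\le\bar a/(2(1-\gamma)\omega^2)$. By orthogonality,
$$\mathbb E\|U_i^w(t)\|^2\le\frac{\bar a(1-\omega)}{(1-\gamma)\omega}D^2.\tag{22}$$

Finally, let $t_1>t_2>\cdots$ be the activations of a link before round $t$. Once these are exhausted, put $t_k=1$ and read the noise as zero. Then $t-t_k\le kB$, and
$$\mathbf d_{ij}(t)=\sum_{k\ge1}\omega(1-\omega)^{k-1}\big(\mathbf x_i(t)-\mathbf x_i(t_k)\big)-\sum_{k\ge1}(1-\omega)^{k-1}\boldsymbol\xi_{ij}(t_k).$$
The last sum has second moment at most $\frac{1-\omega}{2-\omega}D^2$. Also, $\|\bar{\mathbf x}(t)-\bar{\mathbf x}(t_k)\|_{L^2}\le\alpha MkB$.

Together with (22), these bounds give $D\le\kappa D+C\alpha$, where $\kappa<1$ is the left side of (19). Hence $D\le C\alpha$ and $\mathbb E\|U(t)\|^2\le C\alpha^2$. Summing (12) completes the proof. ∎

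## 5 Examples

The following examples are analytical, and use the network size $n=8$ of the experiments in [1].

### 5.1 A Ring with Unreliable Links

Give each link of the ring weight $1/3$ when it is active. For the fixed ring, the condition of [1] requires $1-\omega$ to be below about $2.2\times10^{-7}$. Theorem 4.1 has $K<26$, so $1-\omega\le1.3\times10^{-3}$ suffices under any switching that satisfies Assumption 4.2.

For randomized gossip, much less fidelity is needed. Suppose that every instantaneous graph has degree at most $\Delta$, and use the weights $1/(\Delta+1)$. Then we may take $\bar a=1-\gamma$, and at $\omega=0.9$ the left side of (19) is
$$2/3+1/\sqrt{11}<0.97.$$
So, at the fidelity where [1] observed divergence, per-link estimators give the DSGD rate. This holds for every $n$ and every connected schedule with bounded outages.

### 5.2 An Exact Orbit without Consensus

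The mechanism of Theorem 4.2 already appears in small networks. Take $\gamma=1/2$, omit the gradients, and use shift $k$ in round $k$. Let $c=\cos(\pi/n)$ and $s=\sin(\pi/n)$. On $\mathbb C$, let the $+$ nodes compress by multiplying by $(2c-4\mathrm is)/(2c-3\mathrm is)$. Let the $-$ nodes use the conjugate factor.

Suppose that before round $k$,
$$R=e^{\mathrm ik\theta}(c-\mathrm is),\qquad\hat R_k=-e^{\mathrm ik\theta}(c-2\mathrm is).$$
The message negates $\hat R_k$, and (16) then rotates $R$ by $\theta$. With the estimators initialized on this orbit, the motion is periodic and consensus is never reached. The fidelity is
$$\omega=1-\frac{s^2}{4+5s^2},$$
which is about $0.969$ for $n=8$.

## 6 Conclusion and Future Work

With per-link estimators, CHOCO-SGD attains the DSGD rate on time-varying topologies, even when individual outages are unbounded. For general contractive compressors, the tolerable fidelity loss is of order $\min\{1,1/(\gamma n^2)\}$. For compressors with linear mean, fixed link weights and bounded outages, a condition independent of the network size suffices.

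Several questions remain. Our general bounds match in order but not in their constants. The lower bound concerns Algorithm 1 and uses a purpose-built compressor, so it does not give the threshold for Top-$k$. It also uses $\nu=n/2$ distinct neighbors per node. We do not know whether the dependence on $n\nu$ in (4) is necessary when $\nu$ is bounded.

## References

1. Li, X., Xu, Y. (2023). Distributed stochastic optimization with compression for non-strongly convex objectives. *Computer Modeling in Engineering & Sciences.* doi:10.32604/cmes.2023.043247.
2. Koloskova, A., Stich, S., Jaggi, M. (2019). Decentralized stochastic optimization and gossip algorithms with compressed communication. *International Conference on Machine Learning.*
3. Chazelle, B. (2010). The total $s$-energy of a multiagent system. arXiv:1004.1447.
4. Chazelle, B., Karntikoon, K. (2024). The $s$-energy and its applications. arXiv:2410.22341.
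5. Kirchheim, B., Kopecká, E., Müller, S. (2009). Do projections stay close together? *Journal of Mathematical Analysis and Applications, 350.*
6. Nedić, A., Ozdaglar, A. (2009). Distributed subgradient methods for multi-agent optimization. *IEEE Transactions on Automatic Control, 54(1),* 48–61.
7. Koloskova, A., Loizou, N., Boreiri, S., Jaggi, M., Stich, S. (2020). A unified theory of decentralized SGD with changing topology and local updates. *International Conference on Machine Learning.*
8. Zhang, J., You, K., Xie, L. (2021). Innovation compression for communication-efficient distributed optimization with linear convergence. arXiv:2105.06697.
9. Alghunaim, S. A., Yuan, K. (2026). CED-EF: Compressed exact diffusion with error feedback for multi-agent learning. arXiv:2608.23013.
10. Chen, Y., Hashemi, A., Vikalo, H. (2020). Decentralized optimization on time-varying directed graphs under communication constraints. arXiv:2005.13189.
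11. Li, T., Xie, L. (2011). Distributed consensus over digital networks with limited bandwidth and time-varying topologies. *Automatica, 47(9).*
12. Elia, N. (2005). Remote stabilization over fading channels. *Systems & Control Letters, 54(3).*
13. Hocking, T. D., Joulin, A., Bach, F., Vert, J. P. (2011). Clusterpath: An algorithm for clustering using convex fusion penalties. *International Conference on Machine Learning.*
14. Łochowski, R. M. (2013). On a generalisation of the Hahn–Jordan decomposition for real càdlàg functions. *Colloquium Mathematicum, 132.*

## Appendix A. Proof of Lemma 4.1

We combine two known tools. The first is the convex clustering map [13]. The second is the idea behind truncated variation [14]: large increments of a path are controlled by the total variation of a uniform approximation to it.

It suffices to treat $d=1$. The general case follows by summing over coordinates and applying Cauchy–Schwarz.

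*The clustering map.* For $\lambda>0$ and $x\in\mathbb R^n$, let
$$v(x)=\arg\min_{v\in\mathbb R^n}\Big\{\tfrac12\|v-x\|^2+\lambda\sum_{i<j}|v_i-v_j|\Big\}.$$
This is a proximal map, so it is Lipschitz. Its optimality condition is
$$x_i=v_i+\lambda\sum_{j\ne i}\chi_{ij},\tag{23}$$
where $\chi_{ij}=-\chi_{ji}\in[-1,1]$, and $\chi_{ij}=1$ whenever $v_i>v_j$. We need three consequences.

**(a)** We have $|x_i-v_i|\le(n-1)\lambda$.

**(b)** If $v_i>v_j$, then $x_i-x_j>2\lambda$. Indeed, any other index $k$ satisfies $v_k<v_i$ or $v_k>v_j$, and in either case $\chi_{ik}\ge\chi_{jk}$. Moreover, $\chi_{ij}-\chi_{ji}=2$.

**(c)** Let $\pi$ be the ordered partition of the indices into level sets of $v$. Averaging (23) over a block cancels its internal terms. Hence $v(x)=P_\pi x+\lambda c_\pi$, where $P_\pi$ averages within blocks and $c_\pi$ depends only on $\pi$.

*Variation along the paths.* The function $s\mapsto v(x(s))$ is Lipschitz. There are finitely many ordered partitions, and the set of times with a given partition has at most countably many isolated points. By (c), $\dot v=P_\pi\dot x$ almost everywhere.

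A flow within a block is annihilated by $P_\pi$. A flow between two blocks contributes at most $2|\phi_{ij}|$ to $\sum_i|\dot v_i|$. By (b),
$$\sum_i|\dot v_i|\le2\sum_{i<j}|\phi_{ij}|\,\mathbb 1\{|x_i-x_j|>2\lambda\}.$$
Using (a) at both ends of each interval, we obtain
$$\sum_i\sum_{[s,s']\in\mathcal I_i}\big(|x_i(s')-x_i(s)|-2(n-1)\lambda\big)_+\le2\int\sum_{i<j}|\phi_{ij}|\,\mathbb 1\{|x_i-x_j|>2\lambda\}\,ds.$$
Integrate over $\lambda\in(0,\infty)$. Each term on the left becomes $|x_i(s')-x_i(s)|^2/(4(n-1))$. The right side becomes the cost. This proves (3).

*Optimality.* Place the nodes at $1,\dots,n$. Exchanging two adjacent values by a constant unit flow costs $\int_0^1|1-2s|\,ds=1/2$. Alternate between exchanging all odd and all even adjacent pairs of positions.

A period of $2n$ rounds contains $n(n-1)$ exchanges, with total cost $n(n-1)/2$. In each period, every node makes one round trip between $1$ and $n$. Take its one-way traversals as the intervals. Over many periods, the left side of (3) is asymptotically $2n(n-1)^2$ per period. Its ratio to the cost therefore tends to $4(n-1)$. ∎
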